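# Tuning Interpolated Traffic Assignment Is NP-Hard: A Tight Bound for BPR-Type Travel Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated traffic assignment (I-TAP), introduced by Jalota, Solovey, Tsao, Zoepf and Pavone, trades fairness against total travel time through one parameter $\alpha\in[0,1]$. For travel times of degree $m$, the default choice $\alpha=(\beta-1)/m$ keeps the unfairness at most $\beta$, and the method looks for a better choice on a grid. We determine how much any such search can gain in the worst case, for travel times $a_e+b_ex^m$ with a common fixed degree $m$. This class includes the Bureau of Public Roads (BPR) function.

For every $1<\beta<m+1$, we show that no polynomial-time rule for choosing $\alpha$ has a better approximation ratio than the default, unless P = NP. This holds for one origin-destination pair with coefficients written in binary, even if some parameter is almost perfectly fair and almost system optimal. We also show that every continuous curve between $1$ and $1+m\alpha$ is, to any accuracy, the unfairness curve of some network. Finally, for one pair, deleting lightly used edges and solving again matches the best parameter up to a factor $1+\varepsilon$ in both criteria. For two pairs, choosing $\alpha$ remains hard even if lightly used paths are ignored.

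## 1 Introduction

Routing traffic to minimize total travel time can send some users on much slower routes than others who make the same trip. Jalota et al. [1] address this through the $\beta$-fair system optimum ($\beta$-SO) problem, in which the travel times within each origin-destination (O-D) pair may differ by a factor of at most $\beta$. Their method, I-TAP, minimizes a convex combination of the user equilibrium (UE) and system optimum (SO) objectives, with weight $\alpha$ on the latter. Each I-TAP problem is an ordinary traffic assignment, and tolls can enforce its solution.

It remains to choose $\alpha$. For polynomial travel times of degree $m$, the unfairness is at most $1+m\alpha$ [1, Theorem 2], so $\alpha=(\beta-1)/m$ is always safe. Since this bound is conservative on real networks, Jalota et al. propose *dense sampling*: solve I-TAP on a grid of parameters and keep the best $\beta$-fair solution. They observe that unfairness can jump as $\alpha$ varies, yet coarse grids work well on most of their instances.

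In this work, we ask whether a finer grid, or a better search, can be guaranteed to find a nearly best parameter. The search is one-dimensional, the flow depends continuously on $\alpha$, and each candidate comes from a convex program. Nevertheless, in the worst case no efficient search improves on the default.

**Contributions.** All our results concern travel times $a_e+b_ex^m$ with a common fixed degree $m\ge1$.

We first show that $1\le U(\alpha)\le 1+m\alpha$ is, up to arbitrarily small error, the only restriction on a continuous unfairness curve $U$. One O-D pair and paths of at most three edges suffice (Theorem 1).

Our main result is a tight hardness bound for every $1<\beta<m+1$. The default parameter is known to be within a factor

$$\bar\rho_m(\beta)=\frac{1}{r^{m+1}+\beta(1-r)},\qquad r=\Big(\frac{\beta}{m+1}\Big)^{1/m},$$

of the system optimum. For the BPR degree $m=4$, this is about $1.89$ at $\beta=1.2$ and $1.63$ at $\beta=1.5$. We prove that it is NP-hard to approximate the best $\beta$-fair parameter within any smaller constant factor, even for one O-D pair (Theorem 2). The reduction uses coefficients written in binary. Without any complexity assumption, every fixed grid loses this factor in the worst case, and the $\beta$-fair parameters can form exponentially many components (Corollary 1).

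We then study the role of small flows. For one O-D pair, pruning lightly used edges lets a grid of polynomial size match every parameter up to a factor $1+\varepsilon$ in both unfairness and total travel time (Theorem 3). For two O-D pairs, the hardness of tuning persists when paths with a small share of their pair's demand are ignored. For $m=4$, that share can be one quarter (Theorem 4).

Our lower bounds concern the choice of $\alpha$. They make no claim about algorithms for $\beta$-SO that return other flows.

Section 2 discusses earlier work and Section 3 defines the tuning problem. Section 4 shows how to program the unfairness curve, and Section 5 proves the hardness result. Section 6 treats lightly used paths, and Section 7 concludes.

## 2 Related Work

Jahn et al. [2] introduced system-optimal routing under fairness constraints. Basu et al. [3] defined positive paths and proved that finding the best approximately envy-free path flow is NP-hard. Su et al. [4] recently compared several unfairness measures. These works optimize over a whole set of flows, and do not address the complexity of selecting a point on the I-TAP curve.

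The I-TAP solution is also the equilibrium of uniformly altruistic or toll-sensitive users, whose efficiency was analyzed by Chen and Kempe [5] and Meir and Parkes [6]. Christodoulou et al. [7] used closely related potentials for approximate equilibria. The guarantee $\bar\rho_m(\beta)$ belongs to this line of work, and we prove it only for completeness.

The closest earlier work concerns parametric flows. Zadeh [8] showed that minimum-cost flows can have exponentially many breakpoints as demand grows, and Klimm and Warode [9] showed the same for traffic equilibria. Disser and Skutella [10] proved that it is NP-hard to decide whether a given edge is ever used in a parametric minimum-cost flow. We borrow their idea of comparing two counters perturbed by a Partition instance. A change in the set of used edges, however, need not noticeably change either fairness or efficiency. The new elements here are a way to compute with smooth travel times while all routes remain almost equally fast, and a way to turn the outcome into the largest possible gap.

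## 3 Model and Problem Definition

We consider a directed network $G=(V,E)$ with *BPR-type* travel times

$$t_e(x)=a_e+b_ex^m,\qquad a_e\ge0,\quad b_e>0,$$

where $m\ge1$ is a fixed integer. All data are rational and written in binary. Except in Section 6.2, there is one origin $o$ and one destination $d$, and every vertex is reachable from $o$. A path $P$ has travel time $t_P$ and *free-flow time* $A_P=\sum_{e\in P}a_e$.

### 3.1 Interpolated Traffic Assignment

Let $h^{SO}(\mathbf x)=\sum_e x_et_e(x_e)$ and $h^{UE}(\mathbf x)=\sum_e\int_0^{x_e}t_e$. Throughout, we write $\gamma=1+m\alpha$.

**Definition 1 (I-TAP [1]).** For $\alpha\in[0,1]$, the edge flow $\mathbf x(\alpha)$ minimizes

$$h^{\alpha}(\mathbf x)=\alpha h^{SO}(\mathbf x)+(1-\alpha)h^{UE}(\mathbf x)=\sum_e\Big(a_ex_e+\frac{\gamma}{m+1}\,b_ex_e^{m+1}\Big)$$

over all flows that meet the demand.

By strict convexity, $\mathbf x(\alpha)$ is unique and continuous in $\alpha$. It is the equilibrium for the *perceived costs* $a_e+\gamma b_ex_e^m$. Let $\phi(v)$ be the least perceived cost of a path from $o$ to $v$, and let $\lambda=\phi(d)$. For $e=(w,v)$, put $\Delta_e=\phi(v)-\phi(w)-a_e$. Every used edge lies on a cheapest path, so

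$$\gamma b_ex_e^m=(\Delta_e)_+\le\lambda\qquad\text{for every edge }e. \tag{1}$$

### 3.2 Fairness and Efficiency Metrics

Following [1], the *inefficiency ratio* is $\rho(\alpha)=h^{SO}(\mathbf x(\alpha))/h^{SO}(\mathbf x(1))$. An $o$-$d$ path is *positive* if all its edges carry flow. The *unfairness* $U(\alpha)$ is the largest ratio between the travel times of two positive paths.

Every positive path has perceived cost $\lambda$, and hence travel time $A_P+(\lambda-A_P)/\gamma$. This gives the following formula.

**Observation 1 (Unfairness via Free-Flow Times).** *Let $A_{\min}$ and $A_{\max}$ be the extreme free-flow times of positive paths. Then $0\le A_{\min}\le A_{\max}\le\lambda$ and*

$$U(\alpha)=\frac{\lambda+m\alpha A_{\max}}{\lambda+m\alpha A_{\min}}. \tag{2}$$

### 3.3 The Tuning Problem

**Definition 2 (Tuning).** A parameter $\alpha$ is *$\beta$-fair* if $U(\alpha)\le\beta$. The tuning problem asks for a $\beta$-fair parameter with $\rho(\alpha)$ as small as possible.

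**Lemma 1 (Guarantee of the Default Parameter; cf. [1, 5, 7]).** *For $1\le\beta\le m+1$, the parameter $\alpha=(\beta-1)/m$ is $\beta$-fair and satisfies $\rho(\alpha)\le\bar\rho_m(\beta)$.*

*Proof.* Fairness follows from (2). On $z\ge0$, the function $z^{m+1}+\beta(1-z)$ has minimum $1/\bar\rho_m(\beta)\le1$, attained at $z=r$. Let $\mathbf x=\mathbf x(\alpha)$ and $\mathbf x^*=\mathbf x(1)$. The equilibrium condition gives $\sum_e(a_e+\beta b_ex_e^m)(x_e-x_e^*)\le0$. Adding this sum to $h^{SO}(\mathbf x^*)$ yields

$$h^{SO}(\mathbf x^*)\ge\sum_e a_ex_e+\sum_e b_e\big[(x_e^*)^{m+1}+\beta x_e^m(x_e-x_e^*)\big]\ge \frac{h^{SO}(\mathbf x)}{\bar\rho_m(\beta)}.\qquad\square$$

**Remark 1.** Our networks have some edges with $a_e=0$, whereas BPR functions have $a_e>0$. This is only a convenience. The networks are acyclic, so we may give the vertices heights in $[0,\nu]$ that increase strictly along edges, and add each edge's height difference to $a_e$. This leaves all I-TAP flows unchanged and adds at most $\nu$ to every path. Our path times are bounded away from zero and our estimates have constant slack, so a small $\nu$ preserves all the results.

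## 4 Programming the Unfairness of I-TAP

In this section, we build a network that carries almost no flow and whose vertex potentials compute a prescribed function of $\lambda$ (Section 4.1). Its paths all have nearly the same free-flow time, apart from a few that the computation switches on or off. By (2), those few paths control the unfairness, and we use them to realize arbitrary curves (Section 4.2).

### 4.1 Min-Max Circuits

**Definition 3 (Circuit).** Fix rationals $0<\tau\le c<1$. A *circuit* is a list of gates. Each gate $g$ is either *left* or *right*, and has a value $\ell_g$ that depends on a real variable $L$.

- The *inputs* are a left gate $o$ with value $0$ and a right gate $d$ with value $L$.
- Every other gate has one or two *predecessors* $p$, which are earlier gates of the opposite side. Each comes with a rational shift $\xi\in[-\tau,\tau]$.
- A right gate takes the minimum of $\ell_p+\xi$ over its predecessors. A left gate takes the maximum.

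The circuit is *valid at $L$* if all non-input gates have values in $[\tau,L-\tau]$. An *alarm* $(w,v,a)$ consists of a non-input left gate $w$, a non-input right gate $v$ and a rational $a\ge0$. Its *margin* is $\ell_v-\ell_w-(a-c)$.

A gate with one predecessor copies a value to the other side. A chain of such copies adds any constant, in steps of at most $\tau$.

**Lemma 2 (Networks Evaluate Circuits).** *Given a circuit with alarms and rationals $\Lambda\ge1$ and $0<\eta\le\tau$, one can construct in polynomial time an acyclic $o$-$d$ network $N$ with the following properties.*

*(i) $N$ has at most three edges per gate and one per alarm, and its paths have at most three edges. Each alarm edge lies on exactly one $o$-$d$ path, whose free-flow time is $a$. All other $o$-$d$ paths satisfy $|A_P-c|\le\tau$.*

*(ii) Place $N$ in parallel with any network, and take any $\alpha$ with $\lambda\le\Lambda$. Then $N$ carries flow at most $\eta$. If the circuit is also valid at $L=\lambda-c$, then for each alarm edge $e$ the value $\Delta_e$ differs from the alarm's margin by less than $\eta$.*

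In particular, by (1), an alarm's path is positive if its margin is at least $\eta$, and is not positive if its margin is at most $-\eta$.

*Proof.* The vertices of $N$ are the gates. We create three kinds of edges.

- Each non-input left gate $w$ has an *anchor* $(o,w)$, and each non-input right gate $v$ has an anchor $(v,d)$. Anchors have free-flow time $0$.
- Each non-input gate has a *link* to each predecessor, always directed from the left gate to the right gate. Its free-flow time is $c+\xi$ if it belongs to a right gate, and $c-\xi$ if it belongs to a left gate.
- Each alarm $(w,v,a)$ has an edge $(w,v)$ with free-flow time $a$.

Every $o$-$d$ path contains exactly one edge that is not an anchor, which proves (i).

Let $M$ be the number of edges, and put $\theta=\eta/(4M\Lambda)$. Number the non-input gates $1,\dots,T$ in order, so that $T\le M$. We set $b_e=\kappa_e^{-m}$, where $\kappa_e=\theta^{2i-1}$ for the links of gate $i$, $\kappa_e=\theta^{2i}$ for its anchor, and $\kappa_e=\theta^{2T+1}$ for alarm edges. By (1), the scaled flow $X_e=\gamma^{1/m}x_e$ satisfies

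$$x_e\le X_e=\kappa_e(\Delta_e)_+^{1/m}\le\kappa_e\Lambda .$$

Thus $N$ carries at most $M\theta\Lambda\le\eta$.

Now assume validity. Define $\psi(w)=\phi(w)$ for left gates and $\psi(v)=\phi(v)-c$ for right gates, so that $\psi=\ell$ at both inputs. We show by induction that $|\psi-\ell|\le i\Lambda\theta$ at gate $i$. Note that $i\Lambda\theta\le\eta/4\le\tau/4$.

Suppose that gate $i$ is a right gate $v$. Its only outgoing edge is its anchor, so each of its links has $X_e\le\theta^{2i}\Lambda$. For a link $e=(w,v)$, this gives

$$\psi(v)-\psi(w)-\xi=\Delta_e\le(\Lambda\theta)^m\le\Lambda\theta .$$

Hence $\psi(v)\le\ell_v+i\Lambda\theta$. By validity, the anchor has $\Delta=L-\psi(v)\ge\tau/2$, so its scaled flow is at least $\theta^{2i}\tau/2$. The alarm edges and the links of later gates together supply at most $M\Lambda\theta^{2i+1}\le\theta^{2i}\tau/4$. Therefore one of the links of gate $i$ carries flow. For that link, $\psi(v)\ge\psi(w)+\xi\ge\ell_v-(i-1)\Lambda\theta$.

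Suppose next that gate $i$ is a left gate $w$. Its only incoming edge is its anchor, so each of its links $e=(w,v)$ has $\psi(v)+\xi-\psi(w)=\Delta_e\le\Lambda\theta$. Hence $\psi(w)\ge\ell_w-i\Lambda\theta$, and the anchor has $\Delta=\psi(w)\ge\tau/2$. As before, one of the links carries flow, which gives $\psi(w)\le\ell_w+(i-1)\Lambda\theta$.

Finally, an alarm edge has $\Delta_e=\psi(v)-\psi(w)-(a-c)$, which is within $\eta/2$ of the margin. $\square$

Along a chain of gates, the links point alternately forwards and backwards. Potentials therefore accumulate many small shifts, while each route contains only one. This is why the computation itself causes almost no unfairness.

### 4.2 Universality of the Unfairness Curve

Jalota et al. show that the bound $U(\alpha)\le1+m\alpha$ is tight [1, Lemma 2]. We show that every continuous behavior below this bound also occurs.

**Theorem 1 (Universality).** *Let $f$ be continuous on $[0,1]$ with $1\le f(\alpha)\le1+m\alpha$, and let $\varepsilon>0$. There is an acyclic network with BPR-type travel times, one O-D pair and paths of at most three edges, such that $|U(\alpha)-f(\alpha)|\le\varepsilon$ for all $\alpha\in[0,1]$.*

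*Proof.* Let $c=\tau$ be small, with $1/\tau$ an integer. We route unit demand through an edge with travel time $\tau+x^m$, in parallel with a network from Lemma 2. Here $\lambda\le\Lambda:=m+2$. For small $\eta$, the single edge carries nearly all the flow, and $L=\lambda-\tau$ is within $\tau/2$ of $\gamma$.

Write $[z]$ for the point of $[\tau,L-\tau]$ nearest to $z$. For a rational $K\ge\tau$, we compute $[K]$ by starting from $\tau$ and repeatedly taking the minimum of $L-\tau$ and a small upward shift. Symmetrically, we compute $[L-K]$ by starting from $L-\tau$ and repeatedly taking the maximum of $\tau$ and a small downward shift. All these gates have values in $[\tau,L-\tau]$.

For $j=0,\dots,m/\tau$, let $\gamma_j=1+j\tau=1+m\alpha_j$. The bounds on $f$ let us choose a rational $k_j\in[\tau,\gamma_j-4\tau]$ with

$$1+m\alpha_jk_j/\gamma_j=f(\alpha_j)+O(\tau),$$

where implied constants depend only on $m$. We add an alarm with $a=\tau+k_j$. Its left gate has value $[L-\gamma_j+\tau]$, and its right gate has value $\min\{[k_j+3\tau],\,[L-\gamma_j+k_j+3\tau]\}$. Its margin is

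$$\max\{-k_j-(L-\gamma_j)_+,\ 2\tau-|L-\gamma_j|\}.$$

So its path is positive if $|L-\gamma_j|\le\tau$, and is not positive if $|L-\gamma_j|\ge3\tau$.

It follows that for every $\alpha$ we have $A_{\min}\le\tau$ and $A_{\max}=\tau+k_j$ for some $j$ with $|\gamma-\gamma_j|\le4\tau$. By (2), $U(\alpha)=f(\alpha_j)+O(\tau)$. Uniform continuity of $f$ completes the proof. $\square$

## 5 Hardness of Tuning

In this section, we prove that the guarantee of Lemma 1 is optimal for tuning.

**Theorem 2 (Optimality of the Default Parameter).** *Fix $m\ge1$, $1<\beta<m+1$ and $\varepsilon>0$ small enough that the two cases below exclude each other. For acyclic networks with BPR-type travel times and one O-D pair, it is NP-hard to distinguish between the following cases.*

- *(Yes) Some $\alpha$ has $U(\alpha)\le1+\varepsilon$ and $\rho(\alpha)\le1+\varepsilon$.*
- *(No) Every $\beta$-fair $\alpha$ has $\rho(\alpha)\ge\bar\rho_m(\beta)-\varepsilon$.*

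*Moreover, unless P = NP, no polynomial-time algorithm approximates the tuning problem within a constant factor smaller than $\bar\rho_m(\beta)$.*

The instance has two parts in parallel. A fixed *carrier* takes almost all the traffic and creates the gap in efficiency (Section 5.1). A circuit network then decides which parameters are fair (Section 5.2).

### 5.1 The Carrier

We write $y=\lambda-1$.

**Lemma 3 (Carrier).** *Let $\beta'\in(1,m+1)$ be rational, and let $\tau>0$ be a sufficiently small rational. There are an acyclic network $C$ with a demand, rationals $c\in[\tau,1/2]$, $\Lambda\ge1$ and $\zeta>0$, and an interval $I\subset(0,\tau)$ with distinct rational endpoints, such that the following holds. Place $C$ in parallel with any network that carries at most $\zeta$ whenever $\lambda\le\Lambda$. Then $\lambda\le\Lambda$ for all $\alpha$, and:*

*(a) If $\gamma\le\beta'$, then $\rho(\alpha)\ge\bar\rho_m(\beta')-\tau$.*

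*(b) If $\gamma\ge\beta'$, then $|y|\le\tau$.*

*(c) Every value $y\in I$ is attained. Whenever $y\in I$, we have $\gamma\ge m+1-\tau>\beta'$ and $\rho(\alpha)\le1+\tau$, and every positive path in $C$ has free-flow time $c$.*

*Proof.* Let $r'=(\beta'/(m+1))^{1/m}$, which exceeds $1/2$. Choose a rational $q=k/K\in(r',1-\tau)$, and put

$$c=1-q,\qquad \gamma_0=\frac{\beta'}{q^m}\in(\beta',m+1),\qquad Y=q\Big(\frac{m+1}{\gamma_0}-1\Big),\qquad I=\Big[\frac Y3,\frac{2Y}3\Big].$$

We take $q$ so close to $r'$ that $Y\le\tau/2$, $\gamma_0\ge m+1-\tau$, and

$$\frac1{q^{m+1}+\beta'(1-q)}\ge\bar\rho_m(\beta')-\frac\tau2. \tag{3}$$

The demand is $k$. The network consists of $K$ internally disjoint $o$-$d$ paths, called *lanes*, with $K$ edges each. Edge $j$ of lane $i$ is *narrow* if $(j-i)\bmod K<k$, and *wide* otherwise. Narrow edges have travel time $x^m/(\beta'K)$, and wide edges have travel time $(1+\zeta x^m)/K$. Each lane has $k$ narrow edges, as does each layer $j$, and each lane has free-flow time $c$.

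Between two consecutive layers, exactly one lane changes from narrow to wide, and exactly one changes from wide to narrow. There we add a *shortcut* from the former to the latter, with travel time $\zeta x^m$. For $\zeta\le1$, the perceived cost of any lane is at most $\Lambda:=1+(m+1)k^m$.

We first solve $C$ alone with $\zeta=0$. Send $z$ on each narrow edge, $z'=k(1-z)/(K-k)$ on each wide edge, and $z-z'$ on each shortcut, as follows.

| Range | $z$ | $\lambda$ |
|---|---|---|
| $\gamma\le\beta'$ | $1$ | $\gamma/\beta'$ |
| $\beta'\le\gamma\le\gamma_0$ | $(\beta'/\gamma)^{1/m}$ | $1$ |
| $\gamma\ge\gamma_0$ | $q$ | $c+q\gamma/\gamma_0$ |

In the first two rows, the potential $j\lambda/K$ after layer $j$ certifies an equilibrium. In the third row, the lanes share the flow equally, and narrow edges have perceived cost at least that of wide edges. The tail of the shortcut after layer $j$ is preceded on its lane by $\min\{j,k\}$ narrow edges, the largest number possible. Measured along the lanes, its potential is therefore at least that of the head, so no shortcut is useful.

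The total travel time is $k(z^{m+1}/\beta'+1-z)$. The inefficiency ratio is thus the left side of (3) in the first row, and $1$ in the third.

Now let $\zeta\to0$, allowing $\gamma$ and the parallel network to vary. The flow and total travel time in the parallel network tend to zero. Every limit point of the flows in $C$ is an equilibrium of the network just solved. All such equilibria have the same flows on narrow edges, by strict convexity, and these flows determine $\lambda$ and the total travel time. By compactness, $\lambda$ and $\rho$ converge to the values above, uniformly in $\gamma$ and in the parallel network. This proves (a) and (b) for small $\zeta$.

For (c), take $\zeta$ so small that $\lambda$ is within $Y/6$ of its tabulated value. By continuity, every $y\in I$ is attained. Moreover, $y\in I$ forces $\gamma/\gamma_0\ge1+Y/6$, which gives the bounds on $\gamma$ and, for small $\zeta$, on $\rho$. Split the flow through $C$ equally among the lanes. For such $\gamma$ and small $\zeta$, narrow edges have higher perceived cost than wide edges, so the argument for the third row shows that this split is an equilibrium. By uniqueness, it is the actual flow, and the positive paths in $C$ are the lanes. $\square$

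### 5.2 The Reduction

A circuit can measure the distance to an exponentially large set by repeatedly folding the line.

**Lemma 4 (Folding).** *Let $g_0$ be real, let $g_1,\dots,g_n>0$ satisfy $g_i\ge\sum_{j>i}g_j$, and let $Z=\{g_0\pm g_1\pm\dots\pm g_n\}$. Starting from $(P,Q)=(g_0,y)$, apply*

$$(P,Q)\leftarrow(\min\{P,Q\}+g_i,\ \max\{P,Q\})\qquad\text{for } i=1,\dots,n. \tag{4}$$

*At the end, $|Q-P|=\operatorname{dist}(y,Z)$.*

*Proof.* Let $Z_i=\{\pm g_i\pm\dots\pm g_n\}$ and $Z_{n+1}=\{0\}$. The set $Z_i$ is symmetric, and its nonnegative part is $g_i+Z_{i+1}$. Hence $\operatorname{dist}(z,Z_i)=\operatorname{dist}(|z|-g_i,Z_{i+1})$ for all $z$. Step $i$ replaces $z=Q-P$ by $|z|-g_i$, and initially $z=y-g_0$. $\square$

*Proof of Theorem 2.* We may assume $\varepsilon<\beta-1$. Choose a rational $\beta'\in(\beta,m+1)$ with $\bar\rho_m(\beta')\ge\bar\rho_m(\beta)-\varepsilon/2$. Then choose $\tau\le1/20$ small enough for Lemma 3, with $2m\tau/(1-\tau)<\varepsilon$, and with

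$$\frac{\lambda+(\gamma-1)(1-10\tau)}{\lambda+(\gamma-1)\,10\tau}>\beta\quad\text{whenever }\beta'\le\gamma\le m+1\text{ and }|\lambda-1|\le\tau. \tag{5}$$

This is possible because the left side of (5) tends uniformly to $\gamma$ as $\tau\to0$. Fix the resulting carrier, and write $q=1-c\ge1/2$, so that $L=q+y$.

*Detectors.* Let $Z\subset I$ be a set as in Lemma 4 with rational data, and let $0<u\le\tau$ be rational. We build a circuit called the *detector* of $Z$.

1. Two chains of copies turn the inputs into $q/2+g_0$ and $q/2+y$. Their first gates have values $\tau$ and $L-\tau$.
2. We apply (4) to these two values, followed by one more step with constant $u/4$. Each step takes $O(1)$ gates. The results are $q/2+P$ and $q/2+Q$, where $Q-P=\operatorname{dist}(y,Z)-u/4$.
3. For each $a\in\{10\tau,1-10\tau\}$, we shift the first result by $-(a-c)/2$ into a left gate, and the second by $(a-c)/2$ into a right gate. We join these gates by an alarm with free-flow time $a$.

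Both alarms have margin $\operatorname{dist}(y,Z)-u/4$.

The detector is valid whenever $|y|\le\tau$. Indeed, $|P|,|Q|\le3\tau$ throughout, and $|a-c|\le q-10\tau$. So the gates in step 2 and the ends of the chains in step 3 have values in $[2\tau,q-2\tau]\subset[\tau,L-\tau]$. Every other gate lies between the two ends of its chain.

We place the network of Lemma 2 for one or more detectors in parallel with the carrier, using $\eta\le\min\{\zeta,u/8\}$. Lemmas 2 and 3, together with (2) and (5), give three facts.

- **(F1)** If $\gamma\le\beta'$, then $\rho(\alpha)\ge\bar\rho_m(\beta)-\varepsilon$.
- **(F2)** If $\gamma\ge\beta'$ and $\operatorname{dist}(y,Z)\ge u/2$ for some detector, then both of its alarm paths are positive, and $U(\alpha)>\beta$.
- **(F3)** If $y$ belongs to the set of every detector, then no alarm path is positive. All positive paths then have $|A_P-c|\le\tau$, so $U(\alpha)\le1+\varepsilon$. Also $\rho(\alpha)\le1+\varepsilon$.

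*Encoding Partition.* Given positive integers $\pi_1,\dots,\pi_n$ with sum $\Pi$, it is NP-complete to decide whether $\pm\pi_1\pm\dots\pm\pi_n=0$ for some choice of signs [11]. Let $g_0$ be the midpoint of $I$, and put

$$u=\frac{|I|}{2^{n+3}\Pi},\qquad g_i=4\Pi u\,2^{n-i},\qquad g_i'=g_i+u\pi_i .$$

Both sequences satisfy the hypothesis of Lemma 4 and sum to less than $|I|/2$. With the common center $g_0$, they define sets $Z,Z'\subset I\cap(g_0+u\mathbb Z)$. We use one detector for each set. The network has $O(n)$ edges and is built in polynomial time.

Distinct points of $Z$ are at least $8\Pi u$ apart. The points of $Z$ and $Z'$ with the same signs differ by $u(\pm\pi_1\pm\dots\pm\pi_n)$, which is at most $\Pi u$ in absolute value. Hence $Z\cap Z'\neq\emptyset$ exactly when the Partition instance is solvable.

If it is solvable, Lemma 3(c) gives a parameter with $y\in Z\cap Z'$, and (F3) gives (Yes). Otherwise, $Z$ and $Z'$ are at distance at least $u$, so every $y$ is at distance at least $u/2$ from one of them. By (F2), every $\beta$-fair parameter has $\gamma<\beta'$, and (F1) gives (No).

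Finally, suppose a tuning algorithm has ratio $R<\bar\rho_m(\beta)$, and choose $\varepsilon$ with $R(1+\varepsilon)<\bar\rho_m(\beta)-\varepsilon$. On solvable instances it must return $\gamma>\beta'$, by (F1). On unsolvable instances it must return $\gamma<\beta'$. Its output therefore decides Partition. $\square$

Theorem 2 also holds for the envy-free and Used Nash measures of [1, Appendix B]. Both are at most $U$, and a positive alarm path carries flow in every path decomposition.

### 5.3 Consequences for Dense Sampling

The same networks give lower bounds that need no complexity assumption.

**Corollary 1 (Limits of Sampling).** *Fix $m\ge1$, $1<\beta<m+1$ and $0<\varepsilon<\beta-1$. The following networks exist, with BPR-type travel times and one O-D pair.*

*(i) For every finite $S\subset[0,1]$, there is a network satisfying (Yes) in which every $\beta$-fair $\alpha\in S$ has $\rho(\alpha)\ge\bar\rho_m(\beta)-\varepsilon$. Its number of edges is bounded independently of $S$.*

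*(ii) For every $n\ge1$, there is a network with $O(n)$ edges whose set of $\beta$-fair parameters has at least $2^n$ connected components.*

*Proof.* For (i), choose a rational $y^*\in I$ that the carrier alone does not attain at any $\alpha\in S$. Use one detector with $Z=\{y^*\}$. For small $u$ and then small $\eta$, continuity gives $|y-y^*|\ge u/2$ at every $\alpha\in S$. Now apply (F1)–(F3).

For (ii), use only the detector of $Z$ from the reduction, with all $\pi_i=1$. Each of the $2^n$ points of $Z$ is attained by a $\beta$-fair parameter, by (F3). No midpoint of consecutive points is attained by one, by Lemma 3(c) and (F2). Since $y$ is continuous in $\alpha$, the claim follows. $\square$

## 6 The Role of Lightly Used Paths

The alarm paths above carry very little flow, and the implementation in [1] discards paths of negligible weight. In this section, we show that this matters for one O-D pair, but does not remove the hardness for two.

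### 6.1 One O-D Pair: Sampling with Pruning

Normalize the demand to one, and let $s$ be the step size of the grid. At each grid point $\alpha$, *pruned sampling* deletes the edges with $\gamma^{1/m}x_e(\alpha)\le s$ and solves I-TAP again, with the same $\alpha$, on the remaining network.

**Theorem 3 (Pruning Matches Every Parameter).** *Consider BPR-type travel times and one O-D pair, and let $\mu=s|E|\le1/4$. Let $\alpha^*\in[0,1]$, and let $\alpha$ be a grid point with $|\alpha-\alpha^*|\le s$. Then the pruned problem at $\alpha$ is feasible. The unfairness and the total travel time of its solution are each at most $1+O(\sqrt\mu)$ times those of $\mathbf x(\alpha^*)$, where the implied constant depends only on $m$.*

*Proof.* We mark quantities at $\alpha^*$ with a star, and those of the pruned solution with a prime.

We first compare supports, by a standard sensitivity argument (cf. [12]). The scaled flow $X=\gamma^{1/m}\mathbf x(\alpha)$ satisfies $b_eX_e^m=(\Delta_e)_+$, and likewise for $X^*$. Orient each edge with $X_e\ne X_e^*$ according to the sign of $X_e-X_e^*$. Then $\phi-\phi^*$ increases strictly along every oriented edge, so the difference is an acyclic flow. Hence

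$$|X_e-X_e^*|\le|\gamma^{1/m}-(\gamma^*)^{1/m}|\le s .$$

Every retained edge therefore has $x_e^*>0$, and every deleted edge has $x_e^*\le2s$.

From a path decomposition of $\mathbf x^*$, remove the paths that meet a deleted edge, and rescale. This gives a feasible flow in the pruned network that is at most $\mathbf x^*/(1-2\mu)$ on every edge. The objectives $h^\alpha$ and $h^{\alpha^*}$ agree within a factor $1+ms$, and $h^{\alpha^*}(\mathbf x^*)\le\lambda^*$. Therefore

$$h^{\alpha^*}(\mathbf x')-h^{\alpha^*}(\mathbf x^*)=O(\mu)\lambda^*. \tag{6}$$

Write $\mathcal A(\mathbf x)=\sum_ea_ex_e$ and $\mathcal B(\mathbf x)=\sum_eb_ex_e^{m+1}$. On the support of $\mathbf x^*$, put $W_e=b_e(x_e^*)^{m+1}$ and $z_e=x'_e/x_e^*$. Both flows use only paths whose perceived cost at $\mathbf x^*$ is $\lambda^*$, so

$$\mathcal A(\mathbf x')-\mathcal A(\mathbf x^*)=-\gamma^*\sum_eW_e(z_e-1).$$

The left side of (6) thus equals $\frac{\gamma^*}{m+1}\sum_eW_eD(z_e)$, where

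$$D(z)=z^{m+1}-(m+1)z+m=(z-1)^2\sum_{j=0}^{m-1}(m-j)z^j\ge(z-1)^2 .$$

Since $\sum_eW_e\le\lambda^*$, the Cauchy–Schwarz inequality gives $\sum_eW_e|z_e-1|=O(\sqrt\mu)\lambda^*$. Using $z^{m+1}-1=D(z)+(m+1)(z-1)$, we see that both $\mathcal A$ and $\mathcal B$ change by $O(\sqrt\mu)\lambda^*$.

The total travel time is $\mathcal A+\mathcal B$, and at $\mathbf x^*$ it is at least $\lambda^*/(m+1)$. This proves the efficiency bound. Also $\lambda'=\mathcal A(\mathbf x')+\gamma\mathcal B(\mathbf x')=(1+O(\sqrt\mu))\lambda^*$. Every positive path of $\mathbf x'$ is positive for $\mathbf x^*$, so the fairness bound follows from (2). $\square$

Thus $O(|E|/\varepsilon^2)$ traffic assignments match the best parameter up to a factor $1+\varepsilon$ in both criteria. This is consistent with Theorem 2, because the output solves I-TAP on a subnetwork and need not lie on the original I-TAP curve.

### 6.2 Two O-D Pairs: Hardness with Large Shares

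For a path flow, let $U_\delta$ be the largest ratio between the travel times of two paths of the same O-D pair that each carry at least a fraction $\delta$ of that pair's demand. We set $U_\delta=1$ if there are no such paths.

**Theorem 4 (Robust Hardness).** *Fix $m\ge1$, $1<\beta<m+1$ and $0<\delta<1-1/(2r)$, where $r=(\beta/(m+1))^{1/m}$. For acyclic networks with BPR-type travel times and two O-D pairs, Theorem 2 holds with $U_\delta$ in place of $U$, whichever optimal path flow of I-TAP is used.*

For $m=4$ we have $r>2/3$, so $\delta=1/4$ is allowed for every such $\beta$. The proof, given in Appendix A, adds a pair with a very small demand whose users choose their routes according to the output of the circuit.

## 7 Conclusion and Future Work

For BPR-type travel times, we showed that the default parameter of I-TAP has the best worst-case ratio among polynomial-time tuning rules, unless P = NP. The reason is that the unfairness curve can take almost any shape, and can hide its fair parameters in very narrow intervals. For one O-D pair, pruning lightly used edges recovers the performance of the best parameter up to a small error.

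Several questions remain. First, our reduction uses coefficients of exponential magnitude, and we do not know whether tuning is strongly NP-hard. Next, it would be useful to know whether some analogue of Theorem 3 holds for many O-D pairs. Finally, conditions on road networks that limit the oscillation of unfairness would help to explain the success of coarse grids in [1].

## Appendix A: Proof of Theorem 4

We keep the carrier, the sets $Z,Z'$ and the numbers $u,\eta$ from the proof of Theorem 2. We first replace the alarms by sensors, and then attach the second pair.

*Sensors.* In each detector, use the constant $0$ instead of $u/4$ in the last folding step. Copy the two results into a new left gate and a new right gate, neither of which is a predecessor of any gate. Join them by a single alarm with $a=c-\tau$, and call its edge a *sensor*. The two margins are $\operatorname{dist}(y,Z)+\tau$ and $\operatorname{dist}(y,Z')+\tau$. Every path of the circuit network now has $|A_P-c|\le\tau$.

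*The second pair.* Let $H$ be a large constant. The second pair has demand $\omega$ and makes a trip in two stages, on new vertices. Each stage offers a narrow edge with travel time $H(2x/\omega)^m/(m+1)$ and a wide edge with travel time $H+x^m$. The two first-stage edges have distinct heads, and the two second-stage edges have distinct tails. We connect the stages in four ways.

- The two *straight* connections, narrow to narrow and wide to wide, are single edges with travel time $c+u/4+x^m$.
- The two *crossed* connections pass through one sensor each. They enter and leave it by new edges with travel time $x^m$.

The first pair cannot use any new edge, and the second pair has exactly these four paths.

We choose $\omega$ to satisfy three conditions. The terms $x^m$ on the new connecting edges contribute less than $u/4$ in total to perceived costs. The total travel time of the second pair is at most $\zeta$. Finally, $(m+1)b_e\omega^m<\tau/2$ on both sensors. A rational $\omega$ of polynomial bit length suffices.

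The estimates of Lemmas 2 and 3 remain true for the first pair. Indeed, the induction in Lemma 2 uses only an upper bound on that pair's flow through alarm edges. This bound still holds, because any edge the pair uses has perceived cost at most $\lambda$. In Lemma 3, the extra travel time vanishes with $\zeta$. In particular, (F1) holds.

Let $\gamma\ge\beta'$. Each sensor has $\gamma b_ex_e^m\ge\Delta_e\ge\tau/2$, so its flow exceeds $\omega$ and the first pair uses it. Its perceived cost is therefore $a+\Delta_e$, which is within $\eta\le u/8$ of $c+\operatorname{dist}(y,Z)$ or $c+\operatorname{dist}(y,Z')$, respectively. Hence the total perceived cost of the two crossed paths, minus that of the two straight paths, differs by less than $u/2$ from

$$\operatorname{dist}(y,Z)+\operatorname{dist}(y,Z')-u/2. \tag{7}$$

Now divide the costs of the second pair by $H$ and its flows by $\omega$. Each connection costs $O(1/H)$, so as $H\to\infty$ we obtain two Pigou networks in series. By the compactness argument of Lemma 3, the shares $z_1,z_2$ on the two narrow edges converge uniformly to

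$$z=\frac12\Big(\frac{m+1}{\gamma}\Big)^{1/m}\in\Big[\frac12,\frac1{2r}\Big].$$

The scaled travel times of narrow and wide edges converge to $1/\gamma$ and $1$.

*Unsolvable instances.* Here (7) is at least $u/2$, so the two crossed paths cannot both be cheapest. One of them is empty, and the other has share $|z_1-z_2|$. The straight paths have shares close to $z$ and $1-z$, both of which exceed $\delta$. The ratio of their travel times is close to $\gamma\ge\beta'>\beta$. For large $H$, we thus have $U_\delta>\beta$ whenever $\gamma\ge\beta'$, and (F1) gives (No).

*Solvable instances.* Take $\alpha$ with $y\in Z\cap Z'$. Here (7) equals $-u/2$, so one straight path is empty, and the other has share $|z_1+z_2-1|$. By Lemma 3(c), $\gamma\ge m+1-\tau$, so this share is below $\delta$ for small $\tau$ and large $H$. Both crossed paths have scaled travel times close to $1+1/\gamma$. The first pair has unfairness at most $1+\varepsilon$, and $\rho(\alpha)\le1+\varepsilon$, as in (F3). This gives (Yes).

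The statement about approximation algorithms follows as in Theorem 2. $\square$
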